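# Averaging Without a Quadratic Form: Two-Sided Interlacing and Tight Spectral Bounds for $k$-Term Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

The best $k$-term Frobenius error of a matrix product can be bounded by averaging over random subsets of its terms. We ask whether this averaging principle has a counterpart in the spectral norm, and show that it does. For every strongly Rayleigh sampling scheme, some outcome can be reweighted so that its whole spectrum lies between the smallest and largest roots of the expected characteristic polynomial. The statement holds in every dimension with no error term. For uniform subsets, the weights are found deterministically in one pass over the terms. This gives spectral bounds for arbitrary products $AB^\top$, including under group constraints. For products $AA^\top$, the bound is asymptotically optimal for every prescribed spectrum and every sampling ratio.

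**Keywords:** Approximate Matrix Multiplication, Spectral Sparsification, Interlacing Families, Strongly Rayleigh Measures, Stable Rank

## 1 Introduction

A $k$-term approximation of $AB^\top=\sum_{j=1}^n a_jb_j^\top$ keeps $k$ of the outer products and reweights them. The paper *Unveiling the Hidden Structure* [UHS] bounds the best such approximation in three steps: fix a weight vector $y$, average the squared Frobenius error over uniformly random subsets, and optimize $y$. The average has a closed form because the error is quadratic. For this reason [UHS] sets the spectral norm aside.

For the spectral norm, the natural quantity to average is the characteristic polynomial of the error. The method of interlacing families then gives one subset with a good largest eigenvalue, and possibly a different subset with a good smallest eigenvalue. An approximation guarantee needs both from the same subset.

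We show that the freedom to choose weights removes this obstruction. Keeping a term with probability $\theta$ and weight proportional to $1/\theta$ can be arranged to give the same expected polynomial for every $\theta$. We choose $\theta$ so that keeping and dropping the term are equally good for the largest root. The smallest root then decides between them.

Our contributions are:

- A two-sided rounding theorem for all strongly Rayleigh measures, with an arbitrary symmetric offset (Theorem 4.1).
- A computable spectral bound for every product $AB^\top$, with a closed form and a version that keeps one term per group (Theorem 4.2, Propositions 4.3 and 4.4).
- A matching lower bound for products $AA^\top$ with any prescribed spectrum, valid even when weights may be negative (Theorem 5.1).

Section 2 sets up the problem and Section 3 discusses earlier work. Sections 4 and 5 give the upper and lower bounds. All proofs are in the appendix.

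## 2 Problem Formulation

### 2.1 Sparse Approximation in the Spectral Norm

Let $A$ and $B$ be real matrices with columns $a_1,\dots,a_n$ and $b_1,\dots,b_n$. Write $\|\cdot\|$ for the spectral norm and normalize $\|A\|=\|B\|=1$. The stable ranks are then $r_A=\|A\|_F^2$ and $r_B=\|B\|_F^2$. For $1\le k<n$, put $\kappa=k/n$ and

$$\operatorname{err}_k(K;A,B)=\min_{x\in K,\ \|x\|_0\le k}\Big\|AB^\top-\sum_j x_ja_jb_j^\top\Big\|,\qquad K\in\{\mathbb R_+^n,\mathbb R^n\}.$$

The Frobenius error depends on the Hadamard product of $G_a=A^\top A$ and $G_b=B^\top B$. Here we use an *envelope* instead, meaning a symmetric matrix $N$ with $N\succeq G_a$ and $N\succeq G_b$. When $A=B$ we take $N=G_a$.

**Lemma 2.1.** *Let $N$ be an envelope and let $c_1,\dots,c_n$ be the columns of $N^{1/2}$. For every $x\in\mathbb R^n$,*

$$\Big\|AB^\top-\sum_j x_ja_jb_j^\top\Big\|\le\Big\|N-\sum_j x_jc_jc_j^\top\Big\|.$$

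*There is always an envelope with $N\preceq I$ and $\operatorname{Tr}N\le r_A+r_B$.*

*Proof.* See Appendix A.1. ∎

Let $r(A,B)$ be the least trace of an envelope $N\preceq I$. It is the value of a semidefinite program. It satisfies $r(A,B)\le r_A+r_B$ and $r(A,A)=r_A$.

### 2.2 The Spectral Bound $\mathcal E_\kappa$

**Definition 2.2.** *Let $\mu\in\mathbb R_+^n$. A pair $\varepsilon,\gamma>0$ is admissible if, for each sign $\sigma\in\{+1,-1\}$, there is $\pi\in(0,1)$ such that*

$$D_i:=\varepsilon+\sigma(1-\gamma\pi)\mu_i>0\ \text{ for all } i,\qquad \frac{\gamma\pi(1-\pi)}{n}\sum_{i=1}^n\frac{\mu_i}{D_i}<\sigma(\pi-\kappa).\tag{1}$$

*Let $\mathcal E_\kappa(\mu)$ be the infimum of $\varepsilon$ over admissible pairs.*

This is an optimization over four scalars. Its value does not change if every $\mu_i$ is repeated the same number of times.

## 3 Related Work

**Barrier-Based Sparsification.** Batson, Spielman & Srivastava (2012) add terms one at a time, using the weight of each to satisfy an upper and a lower barrier together. The idea of spending a weight to gain a second constraint is theirs. Cohen, Nelson & Woodruff (2016) extend the method to stable rank and general products, up to constants; see also Friedland & Youssef (2019). Chkifa et al. (2026) replace the rank $r$ by $r-1$ and allow an effective dimension in the upper estimate. These bounds do not improve as $k$ becomes a substantial fraction of $n$.

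**Interlacing Families.** Marcus, Spielman & Srivastava (2015a,b) compare one eigenvalue of some outcome with the corresponding root of the expected characteristic polynomial. Anari & Oveis Gharan (2014) extend this to strongly Rayleigh measures. For sampling without replacement, one-sided bounds appear in Marcus et al. (2017) and in the work surveyed by Kozyrev & Osinsky (2025). Kyng, Luh & Song (2020) and Ravichandran & Srivastava (2017) control both ends without reweighting, by passing to other polynomials at a cost in the constant.

**Lower Bounds.** Srivastava & Trevisan (2018) show that the Batson–Spielman–Srivastava constant cannot be improved in an online model with adversarially presented vectors.

| Result | Setting | Bound on $\operatorname{err}_k$ |
|---|---|---|
| Batson et al. | $A=B$, rank $r<k$ | $2\sqrt d/(1+d)$ with $d=k/r$ |
| Chkifa et al. | $A=B$, rank $r\le k$ | the same with $d=k/(r-1)$ |
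| Cohen et al. | any $A,B$ | $O\big(\sqrt{(r_A+r_B)/k}\big)$ |
| Proposition 4.3 | any $A,B$; $r=r(A,B)<k<n-r$ | $2\sqrt d/(1+d)$ with $d=\frac{k(n-r)}{r(n-k)}$ |
| Theorem 4.2 | any $A,B,k$ | $\mathcal E_\kappa(\mu)$, where $\mu$ is the spectrum of an envelope |

Table 1: Spectral error bounds for $k$-term approximation.

**Positioning This Work.** To our knowledge, Theorem 4.1 is the first result that attains both extreme roots of the same expected polynomial for general strongly Rayleigh sampling. It changes the weights, so it does not subsume the unweighted results above.

## 4 Main Results

### 4.1 A Two-Sided Averaging Principle

A nonzero real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A random set $S\subseteq[n]$ is *strongly Rayleigh* if $\mathbb E\prod_{j\in S}z_j$ is stable. Examples include uniform $k$-subsets, independent choices of one element per group, and random spanning trees (Borcea, Brändén & Liggett, 2009).

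**Theorem 4.1** (Two-Sided Rounding). *Let $c_1,\dots,c_n\in\mathbb R^m$, let $H$ be a symmetric $m\times m$ matrix, let $y\in\mathbb R_+^n$, and let $S$ be strongly Rayleigh. The polynomial*

$$\chi(\lambda)=\mathbb E\det\Big(\lambda I-H-\sum_{j\in S}y_jc_jc_j^\top\Big)$$

*is real-rooted, and there is $x\in\mathbb R_+^n$ with $\mathbb P(\operatorname{supp}x\subseteq S)>0$ such that*

$$\operatorname{minroot}(\chi)\,I\ \preceq\ H+\sum_jx_jc_jc_j^\top\ \preceq\ \operatorname{maxroot}(\chi)\,I.\tag{2}$$

*Suppose also that $S$ is a uniform $k$-subset and that an open interval containing the roots is given. Then a $k$-sparse $x\ge0$ placing the spectrum in that interval can be computed deterministically in polynomially many arithmetic operations.*

*Proof.* We visit the terms in any order. At each term we write $\chi$ as a convex combination of two polynomials, one for keeping the term and one for dropping it. Both agree with $\chi$ at the upper endpoint, and one of them is at least as good at the lower endpoint. See Appendix A.2. ∎

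**Discussion and Interpretation.** Reweighting is necessary. For $m=k=1$, $H=0$, $y=\mathbf 1$ and $(c_1^2,c_2^2)=(1,3)$, we have $\chi=\lambda-2$, and neither unweighted outcome satisfies (2).

The theorem also applies outside matrix multiplication. In a $d$-regular graph with $d\ge2$, choose $e_u+e_v$ or $e_u-e_v$ uniformly and independently for each edge $uv$. Then $\chi$ is the matching polynomial shifted by $d$, so its roots lie within $2\sqrt{d-1}$ of $d$ (see Marcus et al., 2015a). Hence some signing with nonnegative edge weights has its whole signed Laplacian spectrum in $[d-2\sqrt{d-1},\,d+2\sqrt{d-1}]$.

### 4.2 Upper Bounds for Matrix Products

Fix an envelope $N$ with eigenvalues $\mu_1,\dots,\mu_n$. In Theorem 4.1, take the $c_j$ from Lemma 2.1, $H=-N$, and a uniform $k$-subset $S$. Let $R(y)$ be the largest absolute value of a root of $\chi$. Minimizing $R(y)$ is the spectral counterpart of the auxiliary quadratic program in [UHS].

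**Theorem 4.2** (Spectral Upper Bound). *For every envelope,*

$$\operatorname{err}_k(\mathbb R_+^n;A,B)\ \le\ \inf_{y\ge0}R(y)\ \le\ \mathcal E_\kappa(\mu).$$

*Given $N^{1/2}$ and an admissible pair $(\varepsilon,\gamma)$, weights with error below $\varepsilon$ can be computed in polynomially many arithmetic operations.*

*Proof.* Lemma 2.1 and Theorem 4.1 give the first inequality. The rest follows from $R(\gamma\mathbf 1)<\varepsilon$, which Appendix A.3 proves for every admissible pair. ∎

**Analytical Consequences.** Using only the trace and norm of the envelope gives a closed form. It parallels the scaled identity bound of [UHS].

**Proposition 4.3** (Closed Form). *If $r\ge r(A,B)$ and $r<k<n-r$, then*

$$\operatorname{err}_k(\mathbb R_+^n;A,B)\le\frac{2\sqrt d}{1+d},\qquad d=\frac{k(n-r)}{r(n-k)}.$$

*Proof.* See Appendix A.4. ∎

For $A=B$, this improves the bound of Batson et al. on $\operatorname{err}_k$ in two ways: stable rank replaces rank, and $d$ gains the factor $(n-r)/(n-k)$. Even when rank and stable rank agree, it improves the bound of Chkifa et al. whenever $n<r(k-r+1)$. For $n=5000$, $r=50$ and $k=2500$, it gives $0.199$, against $0.277$ and $0.275$.

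Other sampling schemes impose constraints on which terms may be kept.

**Proposition 4.4** (One Term per Group). *Partition $[n]$ into groups. Suppose an envelope $N\preceq I$ satisfies $\sum_{j\in J}N_{jj}\le\delta<1$ for every group $J$. Then some $x\ge0$ with at most one nonzero entry per group satisfies*

$$\Big\|AB^\top-\sum_jx_ja_jb_j^\top\Big\|\le2\sqrt\delta+\delta.$$

*Proof.* See Appendix A.5. ∎

For $k$ balanced groups, $\delta=\operatorname{Tr}(N)/k$. When $\operatorname{Tr}N\ll k\ll n$, the leading term therefore agrees with the unconstrained bound. Proposition 4.4 is an existence statement, and we do not claim an efficient algorithm for it.

## 5 Bound Tightness

No smaller bound depending only on $\kappa$ and the eigenvalue distribution is possible.

**Theorem 5.1** (Tightness for Every Spectrum). *Fix $1\le k<n$ and $\mu\in\mathbb R_+^n$ with $\max_i\mu_i=1$. Let $\Sigma_L$ be diagonal with each $\mu_i$ repeated $L$ times. Let $A_L=\Sigma_L^{1/2}O$, where $O$ is a Haar orthogonal matrix of order $Ln$. As $L\to\infty$,*

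$$\operatorname{err}_{Lk}(K;A_L,A_L)\longrightarrow\mathcal E_\kappa(\mu)\quad\text{in probability},$$

*both for $K=\mathbb R_+^{Ln}$ and for $K=\mathbb R^{Ln}$.*

*Proof.* Concentration shows that weights cannot usefully adapt to $O$. Convexity then reduces the problem to equal weights, whose error is determined by free convolution. See Appendix A.6. ∎

**Implications and Limits.** Among products $AA^\top$ with a given eigenvalue distribution, randomly oriented ones are asymptotically the hardest to approximate, and negative weights do not help on them. For a particular pair $A\ne B$, passing to an envelope may lose accuracy, and we do not claim tightness. As in [UHS], the bounds are benchmarks: computing the weights is not faster than forming the product.

## A Appendix: Proofs

### A.1 Proof of Lemma 2.1

Since $G_a,G_b\preceq N$, we have $A=UN^{1/2}$ and $B=VN^{1/2}$ with $\|U\|,\|V\|\le1$. With $X=\operatorname{diag}(x)$, the inequality follows from

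$$A(I-X)B^\top=U\,N^{1/2}(I-X)N^{1/2}\,V^\top.$$

For $0<t<1$, put $T_a=(I-tG_a)^{-1}-I$, define $T_b$ likewise, and let $N_t=I-(I+T_a+T_b)^{-1}$. Inversion reverses the semidefinite order, so $tG_a,\,tG_b\preceq N_t\preceq I$. For the same reason,

$$\operatorname{Tr}N_t=\operatorname{Tr}\big[(T_a+T_b)(I+T_a+T_b)^{-1}\big]\le\operatorname{Tr}\big[T_a(I+T_a)^{-1}\big]+\operatorname{Tr}\big[T_b(I+T_b)^{-1}\big]=t(r_A+r_B).$$

Take a limit point of $N_t$ as $t\to1$. ∎

### A.2 Proof of Theorem 4.1 (Two-Sided Rounding)

We use three standard facts. In the first two, the result may be the zero polynomial.

1. Differentiation, and substitution of a real number for a variable, preserve stability.
2. If $f+wg$ is stable, $f$ and $g$ do not involve $w$, and both have degree at most one in a variable $v$, then $f-\partial_vg$ is stable (Lieb & Sokal, 1981).
3. A stable multi-affine $h$ satisfies $\partial_ih\,\partial_jh\ge h\,\partial_i\partial_jh$ on $\mathbb R^n$ (Brändén, 2007).

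Let $\mathcal H$ be the set of stable multi-affine polynomials $h=\sum_Th_T\prod_{j\in T}z_j$ with nonnegative coefficients and $h_\emptyset=1$. The induction runs over all of $\mathcal H$, so intermediate polynomials need not come from the original sampling scheme.

**Lemma A.1.** *If $h\in\mathcal H$ and $j\notin T$, then $h_{T\cup\{j\}}\le h_{\{j\}}h_T$.*

*Proof.* By Fact 3, $\partial_ih/h$ is nonincreasing in every variable on $\mathbb R_+^n$. It is also nonnegative there. So either $h_{\{i\}}=0$ and $\partial_ih\equiv0$, or $\partial_ih/h_{\{i\}}\in\mathcal H$.

We induct on $|T|$, the empty case being trivial. Pick $i\in T$. If $\partial_ih\equiv0$, both sides vanish. Otherwise, apply the induction hypothesis to $\partial_ih/h_{\{i\}}$ and $T\setminus\{i\}$, and then Fact 3 at the origin:

$$h_{T\cup\{j\}}\le\frac{h_{\{i,j\}}}{h_{\{i\}}}\,h_T\le h_{\{j\}}h_T.\qquad∎$$

**The polynomials.** The polynomial $P(\lambda,v)=\det(\lambda I-H+\sum_iv_ic_ic_i^\top)$ is stable, and it is multi-affine in $v$. For $h\in\mathcal H$ define

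$$\chi[h,H](\lambda)=h(-\partial_v)P(\lambda,v)\big|_{v=0}.$$

This is monic of degree $m$. It is real-rooted, by applying Fact 2 to $h(z)P(\lambda,v)$ once for each pair $(z_i,v_i)$ and then Fact 1.

The polynomial in the theorem is $\chi[h,H]$ for $h=\mathbb E\prod_{j\in S}(1+y_jz_j)\in\mathcal H$. For this $h$, we have $h_T=\mathbb P(T\subseteq S)\prod_{j\in T}y_j$.

**Claim.** *If $h\in\mathcal H$ and the roots of $\chi[h,H]$ lie in $(\ell,u)$, there is $x\ge0$ with $h_{\operatorname{supp}x}>0$ such that the spectrum of $H+\sum_jx_jc_jc_j^\top$ lies in $(\ell,u)$.*

We induct on the number of variables that occur in $h$. If there are none, take $x=0$. Otherwise let $z_j$ occur. By Lemma A.1, $s:=h_{\{j\}}>0$ and

$$h=h_0+s\,z_jq,$$

where $h_0,q\in\mathcal H$ do not involve $z_j$, and $q\le h_0$ coefficientwise.

Put $g=\chi[q,H]$, with roots $t_1\le\dots\le t_m$. Define polynomials $g_1,g_2$ of degree less than $m$ by

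$$\chi[q,H+wc_jc_j^\top]=g-wg_1,\qquad \chi[h_0,H]=g-g_2.$$

Then $\chi:=\chi[h,H]=g-sg_1-g_2$.

**A common interlacing.** Apply Fact 2 to $h(z)P(\lambda,v)$ for every $i\ne j$, and set those $v_i$ to zero. This gives a stable polynomial in $(\lambda,z_j,v_j)$. Differentiating it in $z_j$ shows that $g+v_jg_1$ is stable. Setting $v_j=0$ instead shows that $g-g_2+sz_jg$ is stable.

Consequently $g_1/g$ and $g_2/g$ have nonpositive imaginary part on the upper half-plane. They also vanish at infinity. Each therefore has the form

$$\sum_{i=1}^m\frac{\nu_i}{\lambda-t_i},\qquad\nu_i\ge0.\tag{3}$$

So for any $\alpha,\beta\ge0$, the polynomial $g-\alpha g_1-\beta g_2$ is the characteristic polynomial of $\operatorname{diag}(t_i)$ plus a positive semidefinite matrix of rank at most one. Its roots $r_i$ satisfy

$$t_1\le r_1\le t_2\le\dots\le t_m\le r_m.$$

Applied to $\chi$, this gives $t_m<u$ and, if $m\ge2$, $t_2>\ell$. Thus every polynomial $\chi'=g-\alpha g_1-\beta g_2$ with $\alpha,\beta\geq 0$ has at most one root in $[u,\infty)$ and at most one in $(-\infty,\ell]$. It follows that all its roots lie in $(\ell,u)$ provided

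$$\chi'(u)>0\quad\text{and}\quad(-1)^m\chi'(\ell)>0.\tag{4}$$

**The two branches.** For a parameter $\theta$, consider the following moves.

- *Keep* ($0<\theta\le1$): set $x_j=s/\theta$ and continue with $(q,\ H+x_jc_jc_j^\top)$. The new polynomial is $\chi_1=g-sg_1/\theta$.
- *Drop* ($0\le\theta<1$): set $x_j=0$ and continue with $(h',H)$, where $h'=(h_0-\theta q)/(1-\theta)$. The new polynomial is $\chi_0=g-g_2/(1-\theta)$.

The polynomial $h'$ is a positive multiple of $h|_{z_j=-\theta/s}$ and has constant term one, so it is stable. Its coefficients are nonnegative because $q\le h_0$. Hence $h'\in\mathcal H$.

Both moves preserve the support condition, since $q_T>0$ implies $h_{T\cup\{j\}}>0$ and $h'_T>0$ implies $h_T>0$.

**Choosing the branch.** If $g_1\equiv0$, drop with $\theta=0$. Otherwise, if $g_2\equiv0$, keep with $\theta=1$. In both cases the polynomial is unchanged.

In the remaining case, $g_1(u)$ and $g_2(u)$ are positive by (3). Choose

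$$\theta=\frac{s\,g_1(u)}{s\,g_1(u)+g_2(u)}\in(0,1).$$

Then

$$\chi_1(u)=\chi_0(u)=\chi(u)>0,\qquad \theta\chi_1+(1-\theta)\chi_0=\chi.$$

Since $(-1)^m\chi(\ell)>0$, at least one branch satisfies (4). The induction hypothesis applies to that branch, which proves the Claim.

**The closed interval.** Shrink $(\ell,u)$ to the closed root interval. The weights stay bounded, because $\sum_jx_j\|c_j\|^2\le mu-\operatorname{Tr}H$ and every zero vector $c_j$ is dropped. Take a convergent subsequence with constant support. Its limit satisfies (2) and the support condition.

**Cost for uniform subsets.** Let $e_i$ be the elementary symmetric polynomials and $J$ the set of unprocessed indices. Initially

$$h=\sum_{i\le k}\alpha_i\,e_i\big((y_jz_j)_{j\in J}\big),\qquad\alpha_i=\tbinom ki\big/\tbinom ni.$$

The polynomials $h_0$, $q$ and $h'$ have the same form, with coefficients $\alpha_i$ updated in $O(k)$ operations. For any polynomial of this form,

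$$\chi[h,H](\lambda)=\sum_i\alpha_i\,[t^i]\det\Big(\lambda I-H-t\sum_{j\in J}y_jc_jc_j^\top\Big).$$

Each of the at most $n$ steps needs a bounded number of these values, at $\lambda=\ell$ and $\lambda=u$. Each value is obtained by interpolation from $m+1$ determinants. ∎

### A.3 Proof of Theorem 4.2 (Spectral Upper Bound)

The next lemma adapts the extremal argument of Hoeffding (1956) to parameters outside $[0,1]$.

**Lemma A.2.** *Let $\Theta=[z^k]\prod_{i=1}^n(1-\pi_i+\pi_iz)$ with real $\pi_i$. Then $\Theta>0$ if all $\pi_i>0$ and $\sum_i\pi_i<k$. The same holds if all $\pi_i<1$ and $\sum_i\pi_i>k$.*

*Proof.* Fix $0<t<k$. Among the minimizers of $\Theta$ on $\{\pi_i\ge0,\ \sum_i\pi_i=t\}$, choose one with the fewest nonzero entries.

With $\pi_i+\pi_j$ and the other entries fixed, $\Theta=\alpha+\beta\pi_i\pi_j$. If $\pi_i$ and $\pi_j$ were distinct and positive, minimality would force $\beta=0$, and one of them could be moved to zero. So the minimizer has $l$ equal nonzero entries. Its value is zero if $l<k$ and a binomial probability if $l\ge k$.

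Thus $\Theta\ge0$ on the open region in the first statement. A multi-affine polynomial is harmonic, and $\Theta\not\equiv0$, so the strong minimum principle gives $\Theta>0$ there. The second statement follows by replacing $\pi_i$ with $1-\pi_i$ and $k$ with $n-k$. ∎

Let $(\varepsilon,\gamma)$ be admissible and take $y=\gamma\mathbf 1$. Increasing $\varepsilon$ preserves (1), so it suffices to show $\chi(\sigma\varepsilon)\ne0$ for both signs. Fix $\sigma$, the corresponding $\pi$, and $\lambda=\sigma\varepsilon$.

Every multi-affine $F$ satisfies

$$\sum_{S\subseteq[n]}\alpha^{|S|}\beta^{n-|S|}F(\mathbf 1_S)=(\alpha+\beta)^nF\Big(\frac{\alpha}{\alpha+\beta}\mathbf 1\Big).$$

Apply this to $F(x)=\det(\lambda I+N-\gamma\sum_jx_jc_jc_j^\top)$, with $\alpha=\pi z$ and $\beta=1-\pi$. Since $\sum_jc_jc_j^\top=N$, the right side equals

$$\prod_i\big[(1-\pi+\pi z)(\lambda+\mu_i)-\gamma\pi z\mu_i\big]=\prod_i\sigma D_i\,(1-\pi_i+\pi_iz),\qquad \pi_i=\pi-\sigma\gamma\pi(1-\pi)\frac{\mu_i}{D_i}.$$

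The coefficient of $z^k$ on the left side is $\binom nk\pi^k(1-\pi)^{n-k}\chi(\lambda)$.

For $\sigma=+1$, condition (1) gives $\pi_i<1$ and $\sum_i\pi_i>k$. For $\sigma=-1$, it gives $\pi_i>0$ and $\sum_i\pi_i<k$. In both cases Lemma A.2 shows $\chi(\lambda)\ne0$. Hence $R(\gamma\mathbf 1)<\varepsilon$, and the algorithm of Theorem 4.1 applies to the interval $(-\varepsilon,\varepsilon)$. ∎

### A.4 Proof of Proposition 4.3 (Closed Form)

Put $\rho=r/n$ and take an envelope with $\mu_i\le1$ and $\frac1n\sum_i\mu_i\le\rho$. Set

$$\xi=\sqrt{\frac{\kappa(1-\kappa)\rho}{1-\rho}},\qquad \pi=\kappa+\sigma\xi,\qquad \gamma^{-1}=\kappa+\rho-2\kappa\rho.$$

From $\rho<\kappa<1-\rho$ we get $\rho<\xi<\min(\kappa,1-\kappa)$. So $\pi\in(0,1)$ and

$$\sigma(\pi-\gamma^{-1})=\xi-\sigma\rho(1-2\kappa)>0.$$

Expanding $\pi(1-\pi)$ gives the identity

$$\sigma(\pi-\gamma^{-1})+\frac{\rho\pi(1-\pi)}{\xi}=2(1-\rho)\xi.$$

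For $\varepsilon>2\gamma(1-\rho)\xi$, it follows that

$$D_i\ge\varepsilon-\gamma\sigma(\pi-\gamma^{-1})>\frac{\gamma\rho\pi(1-\pi)}{\xi}.$$

The left side of the second condition in (1) is then less than $\xi=\sigma(\pi-\kappa)$. Hence $\mathcal E_\kappa(\mu)\le2\gamma(1-\rho)\xi=2\sqrt d/(1+d)$. ∎

### A.5 Proof of Proposition 4.4 (One Term per Group)

Choose one uniform index from each group $J$, independently, with weight $y_j=|J|$. Take $H=I-N$. By Theorem 4.1 and Lemma 2.1, it suffices to place the roots of $\chi$ in $[1-2\sqrt\delta,\,(1+\sqrt\delta)^2]$.

Let $M_1,M_2,\dots$ consist of the group sums $\sum_{j\in J}c_jc_j^\top$ together with positive rank-one pieces of $I-N$, each of trace at most $\delta$. These matrices sum to $I$. Put $Q(z)=\det\sum_iz_iM_i$. Marcus et al. (2015b, Theorems 4.1 and 5.1) show that

$$\chi(\lambda)=\prod_i(1-\partial_i)\,Q\,\Big|_{z=\lambda\mathbf 1},\qquad\operatorname{maxroot}\chi\le(1+\sqrt\delta)^2.$$

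For the smallest root we adapt their barrier argument to $\chi(-\lambda)=(-1)^n\prod_i(1+\partial_i)Q|_{z=\lambda\mathbf 1}$. Each operator $1+\partial_j$ preserves stability. A point $z$ is *above the roots* of a stable $f$ if $f>0$ on $z+\mathbb R_+^{\dim z}$. In that region, $\Phi^i_f=\partial_if/f$ is nonnegative, and it is nonincreasing and convex in each coordinate (Marcus et al., 2015b, Section 5).

Put $\phi=\sqrt\delta$. Suppose $z$ is above the roots of $f$ and $\Phi_f^i(z)\le\phi$ for all $i$. From any point $\tilde z\ge z$, every root in direction $j$ is at distance at least $1/\phi>1$. So $z'=z-(1-\phi)e_j$ is above the roots of $f$, and hence of $(1+\partial_j)f=f(1+\Phi_f^j)$.

Moving from $z$ to $z'$ multiplies each root distance by at least $1-\phi$. Therefore $\Phi_f^j(z')\le\phi/(1-\phi)$. Since $\partial_j\Phi_f^i\le0$, convexity gives

$$\Phi^i_{(1+\partial_j)f}(z')=\Phi_f^i(z')+\frac{\partial_j\Phi_f^i(z')}{1+\Phi_f^j(z')}\le\Phi_f^i(z')+(1-\phi)\,\partial_j\Phi_f^i(z')\le\Phi_f^i(z)\le\phi.$$

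Start with $f=Q$ and $z=\phi\mathbf 1$, where $\Phi_Q^i=\operatorname{Tr}(M_i)/\phi\le\phi$, and apply this step to every coordinate. We conclude that $\chi(-\lambda)\ne0$ for $\lambda\ge2\phi-1$. ∎

### A.6 Proof of Theorem 5.1 (Tightness)

Theorem 4.2 gives the upper bound for every $O$. We prove the lower bound for real weights. Write $\mathcal E=\mathcal E_\kappa(\mu)$ and

$$E(x)=\Sigma_L^{1/2}\big(O\operatorname{diag}(x)O^\top-I\big)\Sigma_L^{1/2}.$$

Flipping the sign of a column of $O$ does not change $E(x)$, so we may use Haar measure on either $O(Ln)$ or $SO(Ln)$. Constants below may depend on $n$.

**Step 1: Equal weights.** In a $W^*$-probability space with a faithful trace, let $\Sigma$ have law $\frac1n\sum_i\delta_{\mu_i}$, and let $\Pi$ be a projection of trace $\kappa$ that is free from $\Sigma$. Fix a set $S$ of size $Lk$. By asymptotic freeness of Haar orthogonal conjugates (Collins & Śniady, 2006), the spectral distribution of $E(\gamma\mathbf 1_S)$ converges in probability to the law of

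$$Z_\gamma=\Sigma^{1/2}(\gamma\Pi-1)\Sigma^{1/2}.$$

We claim that $\|Z_\gamma\|\ge\mathcal E$ for every real $\gamma$.

Let $\gamma>0$ and $\varepsilon>\|Z_\gamma\|$. Suppose first that all $\mu_i>0$. For a sign $\sigma$, put $X=\sigma\gamma\Pi$ and $Y=-\sigma-\varepsilon\Sigma^{-1}$. Then $X+Y=\Sigma^{-1/2}(\sigma Z_\gamma-\varepsilon)\Sigma^{-1/2}$ has strictly negative spectrum.

The Cauchy transforms of $X$ and $Y$ map the half-lines above their finite spectra bijectively onto $(0,\infty)$. Call the analytic inverses $K_X$ and $K_Y$, and let $\mathcal G$ be the Cauchy transform of $X+Y$. Additivity of the $R$-transform (Voiculescu, 1986) says that, for large $z$,

$$K_X(\mathcal G(z))+K_Y(\mathcal G(z))-1/\mathcal G(z)=z.$$

By analytic continuation this holds for all $z$ above the spectrum of $X+Y$, and in particular at $z=0$.

Put $g=\mathcal G(0)>0$ and $\omega=K_X(g)$, so that $g=\frac{\kappa}{\omega-\sigma\gamma}+\frac{1-\kappa}{\omega}$. Define $\pi\in(0,1)$ by

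$$\pi=\frac{\kappa}{g(\omega-\sigma\gamma)},\qquad 1-\pi=\frac{1-\kappa}{g\omega}.$$

These relations give

$$1/g=\omega-\sigma\gamma\pi,\qquad \gamma\pi(1-\pi)g=\sigma(\pi-\kappa).$$

Hence $K_Y(g)=1/g-\omega=-\sigma\gamma\pi$. By the definition of $K_Y$, this means that all $D_i>0$ and $g=\frac1n\sum_i\mu_i/D_i$. So the second condition in (1) holds with equality. Every larger $\varepsilon$ is then admissible with $\gamma$, which gives $\mathcal E\le\varepsilon$.

If some $\mu_i$ vanish, replace them by a positive number small enough that $\|Z_\gamma\|<\varepsilon$ still holds. Restoring the zeros afterwards preserves (1). This proves the claim for $\gamma>0$, and continuity gives it for $\gamma=0$. For $\gamma<0$ we have $-Z_\gamma\succeq\Sigma=-Z_0$, so the claim holds there too.

**Step 2: Good weights are bounded.** We show that, with probability tending to one, $\|E(x)\|\le1$ implies $\|x\|_2^2\le CL$. This covers every optimal $x$, because $\|E(0)\|=1$.

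Let $W$ consist of $L$ rows of $O$ on which $\Sigma_L$ equals one. Then $\|W\operatorname{diag}(x)W^\top\|\le2$. We may write $W=(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ is an $L\times Ln$ standard Gaussian matrix with columns $\Gamma_j$. With probability tending to one, $\|\Gamma\|^2=O(L)$ and all $\|\Gamma_j\|^2\ge L/2$. On that event,

$$\Big\|\sum_jx_j\Gamma_j\Gamma_j^\top\Big\|_F^2=O(L^3).\tag{5}$$

Let $w_j=\Gamma_j/\|\Gamma_j\|$. Put $\Delta_{ij}=\langle w_i,w_j\rangle^2-1/L$ for $i\ne j$, and $\Delta_{ii}=0$. Moments on the sphere give

$$\mathbb E_{w_2}[\Delta_{12}\Delta_{23}]=\frac{2\Delta_{13}}{L(L+2)},\qquad\mathbb E\Delta_{12}^2=O(L^{-2}),\qquad\mathbb E\Delta_{12}^4=O(L^{-4}).$$

In $\mathbb E\operatorname{Tr}\Delta^4$, the $O(L^4)$ closed walks on four distinct indices therefore contribute $O(L^{-6})$ each. The other $O(L^3)$ walks contribute $O(L^{-4})$ each. Thus $\|\Delta\|\to0$ in probability.

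The Gram matrix of the $w_jw_j^\top$ is $(1-\frac1L)I+\frac1L\mathbf 1\mathbf 1^\top+\Delta$, so it dominates $I/2$ with probability tending to one. The left side of (5) is then at least $L^2\|x\|_2^2/8$, which gives the bound.

**Step 3: Weights cannot adapt to $O$.** Fix $t>0$ and a small $\eta>0$, to be chosen in Step 4. Let $\Psi(E)$ be the mean of the $\lceil\eta L\rceil$ largest singular values of $E$. This is a norm. Writing $\|\cdot\|_*$ for the nuclear norm,

$$\Psi(E)\le\min\Big\{\|E\|,\ \frac{\|E\|_F}{\sqrt{\eta L}},\ \frac{\|E\|_*}{\eta L}\Big\}.$$

Take an $Lk$-sparse $x$ with $\|x\|_2^2\le CL$. Delete its entries of magnitude above $L^{1/4}$, and round the others toward zero to multiples of $1/L$. This changes $x$ by $O(L^{3/4})$ in $\ell_1$, so it changes $\Psi(E(x))$ by $o(1)$. The resulting vectors form a deterministic set $\mathcal X$ of size $e^{O(L\log L)}$.

For $x\in\mathcal X$, the map $O\mapsto\Psi(E(x))$ is Lipschitz in the Frobenius norm with constant $\Lambda=2L^{1/4}/\sqrt{\eta L}$. A $\Lambda$-Lipschitz function on $SO(Ln)$ falls $t$ below its mean with probability at most $e^{-cLnt^2/\Lambda^2}$, for an absolute $c>0$ (Meckes, 2019, Chapter 5). Here this probability is $e^{-\Omega(L^{3/2})}$. By a union bound, with probability tending to one,

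$$\Psi(E(x))\ge\mathbb E\,\Psi(E(x))-t\qquad\text{for all }x\in\mathcal X.\tag{6}$$

**Step 4: Symmetrization.** Fix $x\in\mathcal X$ and a set $S\supseteq\operatorname{supp}x$ of size $Lk$. The function $x\mapsto\mathbb E\Psi(E(x))$ is convex and invariant under permutations of the coordinates. Averaging over permutations of $S$ gives

$$\mathbb E\Psi(E(x))\ge\mathbb E\Psi(E(\gamma\mathbf 1_S)),$$

where $\gamma$ is the mean of $x$ on $S$. By Cauchy–Schwarz, $|\gamma|\le\sqrt C$.

Take a finite $t$-net of $[-\sqrt C,\sqrt C]$. By Step 1, we can choose $\eta$ so small that, for each net point $\gamma$, at least $\lceil\eta L\rceil$ singular values of $E(\gamma\mathbf 1_S)$ exceed $\mathcal E-t$ with probability tending to one. The map $\gamma\mapsto E(\gamma\mathbf 1_S)$ is 1-Lipschitz in the spectral norm. Hence $\mathbb E\Psi(E(x))\ge\mathcal E-2t-o(1)$, uniformly on $\mathcal X$.

Combining this with (6) and Step 2, with probability tending to one every optimal $x$ satisfies $\|E(x)\|\ge\mathcal E-3t-o(1)$. Since $t>0$ was arbitrary, the theorem follows. ∎
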